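# OPTIMAL RATES AND EFFICIENCY FOR PARTLY LINEAR TRANSFORMATION MODELS WITH CURRENT STATUS DATA AND ROUGH DESIGNS

Claude

*Autonomous unpublished manuscript*

For partly linear transformation models with current status data, Ma and Kosorok proved that the penalized MLE of the regression parameter is efficient when the least favorable directions and the inverse transformation are smooth. For a covariate effect with $\nu$ derivatives they obtained the rate $n^{-1/3}$. We remove these smoothness conditions and close the gap in the rate. A Fisher scoring step taken without the order constraint gives an efficient estimator of the regression parameter, uniformly valid confidence regions, and the optimal rate $n^{-\nu/(2\nu+1)}$ for the covariate effect. The transformation may be any bounded monotone function, and the design density need not be continuous. We also determine when the step is needed. The penalized MLE itself attains the optimal rate if the design has smoothness $(\nu-1)/(2\nu+1)$. Below this threshold it can fail for every value of the smoothing parameter.

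*Key words and phrases.* Current status data, isotonic estimation, oracle property, semiparametric efficiency, smoothing splines.

## 1. Introduction.

In a partly linear transformation model, an outcome $U$ depends on covariates $Z\in\mathbb R^d$ and $W\in\mathbb R$ through $H(U)=-\beta'Z-h(W)+e$. The distribution function $F$ of the error is known. The function $H$ is nondecreasing, and $h$ has $\nu$ derivatives. With current status data one sees $X=(V,\Delta,Z,W)$, where $\Delta=1\{U\le V\}$ and the inspection time $V$ is independent of $U$ given the covariates. Then

$$P(\Delta=1\mid V,Z,W)=F(\beta'Z+h(W)+H(V)),\tag{1.1}$$

and we take (1.1) as the definition of the model. The extreme value and logistic distributions give the partly linear Cox and proportional odds models.

Likelihood theory for such data was developed by Groeneboom and Wellner [5] and Huang [8]. Ma and Kosorok [10] fitted (1.1) with a spline penalty on $h$ and only the order constraint on $H$. Their Theorem 4 gives the rate $n^{-1/3}$ for both functions. Their Theorem 6 gives efficiency for $\beta$ under three smoothness conditions: the least favorable direction for $h$ has $\nu$ derivatives, the one for $H$ has a bounded derivative, and so does $H^{-1}$. In their Remark 4 they ask whether penalized log-likelihood can deliver the optimal rate for $h$, which is $n^{-\nu/(2\nu+1)}$ [15].

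Later work on this model obtains faster rates by assuming more about $H$. Cheng and Wang [2] use B-splines, require a smooth transformation and smooth least favorable directions, and bound every component by the rate of the roughest. Liu, Lu and McMahan [9] reach the optimal rate when $H$ is as smooth as $h$. For additive mean regression, componentwise results were proved by Horowitz, Klemelä and Mammen [7] and, under a smoothness condition on the design, by van de Geer and Muro [17]. Mammen and Yu [12] treat the case where all components are monotone.

Our main goal is to obtain efficiency for $\beta$ and the optimal rate for $h$ with no smoothness conditions on $H$, the design or the least favorable directions. We start from the estimator of [10] and take one scoring step in which $H$ ranges over unrestricted step functions on a fine grid. Theorems 1 and 4 show that this achieves both aims. The step also supplies a covariance estimate, and the resulting confidence regions are valid uniformly over designs and monotone transformations (Theorem 6).

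We also answer the question of [10] for the original estimator. If the design has smoothness $s<1/2$ in the inspection time, the isotonic fit adds an error of order at most $n^{-(1+s)/3}$ to the estimate of $h$, and this exponent is sharp (Theorems 2 and 3). The same effect can destroy $\sqrt n$-consistency for $\beta$ (Theorem 5). Thus Theorems 1 and 4 would be false for the unmodified estimator.

Several ideas are borrowed. The scoring step is the local scoring step of [6], and undersmoothing a nuisance component is familiar from [4, 7]. Localization by concavity is used as in [17]. Lemma 5 is a local relative of Marshall's lemma [13]. The Hölder exponent $1/2$ occurs for the Grenander estimator in [14]. That a rough monotone signal can give isotonic regression a bias near $n^{-1/3}$ was shown by Dai, Song, Barber and Raskutti [3].

Sections 2 and 3 give the assumptions and estimators. Consistency, rates and weak convergence are treated in Sections 4–6, and confidence regions in Section 7. Section 8 contains the proofs.

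## 2. Data and model assumptions.

The observations $X_1,\dots,X_n$ are i.i.d. and follow (1.1) with parameter $(\beta_0,h_0,H_0)$. We write $g_0=\beta_0'z+h_0(w)$ and $\theta_0=g_0+H_0(v)$. The case $d=0$ is allowed. The design satisfies the following conditions.

A1. $Z$ is bounded. $V$ and $W$ have densities on $[0,1]$ that are bounded away from $0$ and $\infty$. Given $(Z,W)$, $V$ has a bounded conditional density $p(v\mid z,w)$.

A2. $E\operatorname{var}[Z\mid V,W]$ is positive definite.

A3. The maximal correlation between $V$ and $W$ is less than $1$.

Fix an integer $\nu\ge1$, and let $\mathcal S_\nu$ be the $L_2$ Sobolev space of order $\nu$ on $[0,1]$. Put $J(h,k)=\int h^{(\nu)}k^{(\nu)}$ and $J^2(h)=J(h,h)$. The norm of $L_2[0,1]$ is $\|\cdot\|_2$. The model satisfies the following conditions.

B1. $h_0\in\mathcal S_\nu$ and $Eh_0(W)=0$.

B2. $H_0$ is bounded and nondecreasing on $[0,1]$.

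B3. $F$ has a positive, continuously differentiable density $f$, and both $(\log F)''$ and $(\log(1-F))''$ are negative on $\mathbb R$.

These six conditions are in force throughout. One more, indexed by $s\in[0,1/2)$, appears only in Theorems 2 and 3.

S($s$). $E\int_0^{1-t}\{p(v+t\mid Z,W)-p(v\mid Z,W)\}^2\,dv\le Ct^{2s}$ for $0<t<1$.

REMARK 1. The density bounds in A1 and the continuity of $f'$ are not among the conditions listed in [10]; similar ones are used in [2]. The other standing assumptions follow from those of [10]. In particular, A1 makes the conditional expectation operator between $V$ and $W$ compact. So A3 says only that no nonconstant function of $W$ is a function of $V$, which follows from condition A3 of [10]. We do not need their entropy condition B5(c), known bounds on $\beta_0$ and $h_0$, or strict monotonicity of $H_0$.

## 3. Penalized log-likelihood estimation.

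### 3.1. *The penalized MLE.*

Let $l(\theta)=\Delta\log F(\theta)+(1-\Delta)\log(1-F(\theta))$, and let $\mathbb P_n$ be the empirical measure. The penalized MLE $(\hat\beta_n,\hat h_n,\hat H_n)$ maximizes

$$\mathbb P_n\,l(\beta'Z+h(W)+H(V))-\lambda_n^2J^2(h)\tag{3.1}$$

over $\beta\in\mathbb R^d$, $h\in\mathcal S_\nu$ with $\mathbb P_nh=0$, and nondecreasing $H$. The smoothing parameter may depend on the data, subject to the following condition.

C. Both $\lambda_n/\bar\lambda_n$ and $\bar\lambda_n/\lambda_n$ are $O_p(1)$, for a nonrandom sequence with $n^{-\nu/3}\le\bar\lambda_n\le n^{-1/3}$.

Set $r_n=\bar\lambda_n+(n\bar\lambda_n^{1/\nu})^{-1/2}$. The choice in [10] is $\bar\lambda_n=n^{-1/3}$. The *optimal tuning* is $\bar\lambda_n=n^{-\nu/(2\nu+1)}$, for which $r_n=2n^{-\nu/(2\nu+1)}$.

Order the observations by $V$. On an initial run with $\Delta=0$ the maximizing $H$ is $-\infty$, and on a final run with $\Delta=1$ it is $+\infty$. These $O_p(1)$ observations contribute nothing to (3.1), and we call the others *retained*. As in [10], we use the finite version of $\hat H_n$. This is the right-continuous step function through the fitted values at the retained points, continued as a constant at both ends. Put $\hat\theta=\hat\beta_n'z+\hat h_n(w)+\hat H_n(v)$.

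Two oracle estimators serve as benchmarks. The function $h_n^*$ maximizes (3.1) over all of $\mathcal S_\nu$ with $(\beta,H)=(\beta_0,H_0)$. The function $H_n^*$ is the finite version of the maximizer with $(\beta,h)=(\beta_0,h_0)$.

### 3.2. *A scoring step without the order constraint.*

Let $\Omega=f^2/\{F(1-F)\}$, and define weights and working responses by

$$\hat\omega=\Omega(\hat\theta),\qquad Y=\hat\theta+\frac{\Delta-F(\hat\theta)}{f(\hat\theta)}.$$

Let $\mathcal A_m$ be the space of step functions on $m$ equal cells of $[0,1]$. We require $\sqrt n\log n=o(m)$ and $m=o(n^{2/3})$, so $m=\lceil n^{3/5}\rceil$ will always do. Define $\check h_n$ as the $h$-component of a minimizer of

$$\tfrac12\mathbb P_n\hat\omega\{Y-\beta'Z-h(W)-a(V)\}^2+\lambda_n^2J^2(h)\tag{3.2}$$

over $\beta\in\mathbb R^d$, $h\in\mathcal S_\nu$ with $\mathbb P_nh=0$, and $a\in\mathcal A_m$.

For the regression parameter we use the grid in both variables. Let $\check\beta_n$ be the $\beta$-component of a minimizer of

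$$\mathbb P_n\hat\omega\{Y-\beta'Z-k(W)-a(V)\}^2,\qquad \beta\in\mathbb R^d,\quad k,a\in\mathcal A_m.\tag{3.3}$$

Let $\check Z$ be the residual from the $\hat\omega$-weighted regression of $Z$ on the cell indicators of $V$ and of $W$. Then

$$\check\beta_n=\check I_n^{-1}\mathbb P_n\hat\omega\check ZY,\qquad \check I_n=\mathbb P_n\hat\omega\check Z\check Z'.$$

Both fits are linear least squares problems, and both use the same sample as $\hat\theta$.

## 4. Consistency.

The following lemma extends the rate of [10] to the whole range in condition C.

LEMMA 1. *Under* C*, the penalized MLE and the oracle estimators exist with probability tending to one, and*

$$|\hat\beta_n-\beta_0|+\|\hat h_n-h_0\|_2+\bar\lambda_nJ(\hat h_n)+\|\hat H_n-H_0\|_2+\|H_n^*-H_0\|_2=O_p(n^{-1/3}),$$

$$\|h_n^*-h_0\|_2+\bar\lambda_nJ(h_n^*)=O_p(r_n).$$

*Moreover, $\|\hat h_n-h_0\|_\infty=o_p(1)$ and $\|\hat H_n\|_\infty+\|H_n^*\|_\infty=O_p(1)$.*

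REMARK 2. The bounds imposed on $\beta$ and $h$ in [10] are therefore inactive with probability tending to one, so their estimator agrees with that of Section 3.1.

## 5. Rates of convergence.

After the scoring step, not knowing $\beta_0$ and $H_0$ costs nothing to first order.

THEOREM 1. *Optimal rate: Under* C*, $\|\check h_n-h_n^*\|_2=o_p(r_n)$. With the optimal tuning,*

$$\|\check h_n-h_0\|_2=O_p(n^{-\nu/(2\nu+1)}).$$

For the penalized MLE itself there is an additional term.

THEOREM 2. *Under* C *and* S($s$)*,*

$$\|\hat h_n-h_n^*\|_2+\|\hat H_n-H_n^*\|_2=o_p(r_n)+O_p(n^{-(1+s)/3}).$$

*Hence, with the optimal tuning, $\|\hat h_n-h_0\|_2=O_p(n^{-\nu/(2\nu+1)})$ whenever $s\ge(\nu-1)/(2\nu+1)$.*

No choice of the smoothing parameter removes this term. Write $\hat h_{n,\lambda}$ for any penalized MLE computed with $\lambda_n=\lambda$, and put $\|a\|_n^2=\mathbb P_na^2$.

THEOREM 3. *Let $\nu\ge2$ and $0<s<1/2$, and let $\eta_n\downarrow0$. There is a fixed model with logistic $F$, $d=0$ and $H_0'$ bounded away from $0$ and $\infty$, which satisfies* S($s$) *and has the following property. Along a subsequence, with probability tending to one,*

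$$\inf_{\lambda>0}\|\hat h_{n,\lambda}-h_0\|_n\ge\eta_nn^{-(1+s)/3},\qquad \inf_{\lambda\ge n^{-\nu/2}}\|\hat h_{n,\lambda}-h_0\|_2\ge\eta_nn^{-(1+s)/3}.$$

REMARK 3. The threshold $(\nu-1)/(2\nu+1)$ is thus exact. It equals $1/5$ for cubic splines and is always below $1/2$. In particular, the penalized MLE is rate optimal for every $\nu$ when $p(v\mid z,w)$ is uniformly Lipschitz in $v$.

## 6. Weak convergence of the regression parameter.

### 6.1. *The information bound.*

Put $\chi=f/\{F(1-F)\}$ and $\psi(\theta)=l'(\theta)=\{\Delta-F(\theta)\}\chi(\theta)$. Let $\varepsilon=\psi(\theta_0)$, $\omega=\Omega(\theta_0)$ and $\langle a,b\rangle=E[\omega ab]$. By A3, the space $L_2(W)+L_2(V)$ is closed. Let $\tilde h(W)+\tilde q(V)$ be the coordinatewise projection of $Z$ on this space for $\langle\cdot,\cdot\rangle$, and set

$$\tilde Z=Z-\tilde h(W)-\tilde q(V),\qquad I_0=E[\omega\tilde Z\tilde Z'].$$

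The matrix $I_0$ is positive definite by A2.

The nuisance scores include $\varepsilon\{k(W)+D(V)\}$ for $k\in\mathcal S_\nu$ and bounded nondecreasing $D$. Their closed linear span is $\varepsilon\{L_2(W)+L_2(V)\}$. Hence $\varepsilon\tilde Z$ is the efficient score, and $I_0^{-1}$ is the variance bound for regular estimators ([18], Theorem 25.20). It is the bound of [10] whenever their conditions hold.

### 6.2. *Asymptotic normality and efficiency.*

The next theorem has no hypothesis on $\tilde h$, $\tilde q$ or $H_0^{-1}$.

THEOREM 4. *Efficiency: Under* C*, $\check I_n\to I_0$ in probability, and*

$$\sqrt n(\check\beta_n-\beta_0)=I_0^{-1}\sqrt n\,\mathbb P_n\varepsilon\tilde Z+o_p(1)\ \xrightarrow{d}\ N(0,I_0^{-1}).\tag{6.1}$$

With the optimal tuning, $(\check\beta_n,\check h_n,\hat H_n)$ therefore attains the rates $n^{-1/2}$, $n^{-\nu/(2\nu+1)}$ and $n^{-1/3}$ simultaneously. For $\hat\beta_n$, the conditions of [10] can be weakened but not removed.

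THEOREM 5. *Consider the condition that the coordinates of $\tilde h$ lie in $\mathcal S_\nu$ and $\tilde q=\varphi(H_0)$, where $\varphi$ is Hölder of order $\alpha\in(0,1]$ on $\mathbb R$.*

(i) *If this condition holds with $\alpha>1/2$, then $\hat\beta_n$ satisfies* (6.1) *under* C*.*

(ii) *For each $\alpha<1/2$ and each nonrandom $\lambda_n$ satisfying* C*, there is a model meeting the condition in which $\sqrt n|\hat\beta_n-\beta_0|\to\infty$ in probability along a subsequence.*

## 7. Confidence regions.

The matrix $\check I_n$ makes the block jackknife of [10] unnecessary. Fix $F$. Let $\mathcal P$ be a class of models in which A1–A3 hold with common constants and $|\beta_0|+\|h_0\|_\infty+J(h_0)+\|H_0\|_\infty$ is bounded.

THEOREM 6. *For nonrandom $\lambda_n$ satisfying* C *and every $t>0$,*

$$\sup_{P\in\mathcal P}\Big|P\{n(\check\beta_n-\beta_0)'\check I_n(\check\beta_n-\beta_0)\le t\}-\Pr(\chi^2_d\le t)\Big|\to0 .$$

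## 8. Proofs.

### 8.1. *Notation and tools.*

The letters $c$ and $C$ denote positive constants. We may work on an event of probability arbitrarily near one on which finitely many given $O_p(1)$ quantities are bounded, and the constants may depend on those bounds. The word *covariates* refers to all the triples $(V_i,Z_i,W_i)$. Put $\|a\|^2=\langle a,a\rangle$, $\zeta=\Delta-F(\theta_0)$ and

$$\delta_n=n^{-1/3},\qquad\kappa=\bar\lambda_n^{-1/\nu},\qquad\tau_n=(\kappa/n)^{1/2}.$$

Then $n^{1/(3\nu)}\le\kappa\le n^{1/3}$ and $\tau_n\le r_n\le2\delta_n$.

Let $\mathcal U$ be the Hilbert space of functions $u=b'z+k(w)$ with $k\in\mathcal S_\nu$. Its norm is given by $\|u\|_*^2=\|u\|^2+\bar\lambda_n^2J^2(u)$, where $J$ acts on $k$. Let $\mathcal U(t)$ be its ball of radius $t$. For $D\in L_2(V)$,

$$\|uD\|\le C\|u\|\|D\|,\qquad |b|+\|k-Pk\|+\|D+Pk\|\le C\|u+D\|.\tag{8.1}$$

The first bound follows from A1. For the second, A2 bounds $|b|$, and A3 is then applied to $k+D$.

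On an interval $I$, the rescaled Sobolev inequality reads

$$\sup_Ik^2\le C\Big\{|I|^{-1}\int_Ik^2+|I|^{2\nu-1}\int_I(k^{(\nu)})^2\Big\}.\tag{8.2}$$

Taking $|I|=1/\kappa$ gives $\|u\|_\infty\le C\kappa^{1/2}\|u\|_*$.

Let $\Pi u=E[\omega u\mid V]/E[\omega\mid V]$. Then $\Pi u(v)=E[K_v(Z,W)u(Z,W)]$, where

$$K_v=\Omega(g_0+H_0(v))\,p(v\mid\cdot)/\mu(v)$$

and $\mu(v)$ is the expectation of the numerator. By A1, $c\le\mu\le C$ and the kernel is bounded. So $\Pi$ is compact.

Let $\mathcal M_M$ be the class of nondecreasing functions bounded in absolute value by $M$. We use the following standard tools.

T1. For every probability measure $Q$, the $L_2(Q)$ bracketing entropy of $\mathcal M_M$ is at most $CM/\epsilon$ ([19], Theorem 2.7.5). A ball of radius $R$ in $\mathcal S_\nu$ has supremum norm entropy at most $C(R/\epsilon)^{1/\nu}$ [1]. Hence that of $\mathcal U(t)$ is at most $C\kappa t/\epsilon$ when $\epsilon/t$ is bounded.

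T2. Suppose a class of functions is bounded by $B$, has $L_2(P)$ norms at most $\sigma$, and has bracketing entropy at most $K/\epsilon$ for $\epsilon\le\sigma$, where $K\ge\sigma$. Then ([19], Lemma 3.4.2)

$$E\sup_a|(\mathbb P_n-P)a|\le C\{(K\sigma/n)^{1/2}+BK/(\sigma n)\}.$$

T3. Suppose a set of vectors $x\in\mathbb R^n$ is determined by the covariates, satisfies $\|x\|_n\le\sigma$, and has $\|\cdot\|_n$-entropy at most $K/\epsilon$ for $\epsilon\le\sigma$, where $K\ge\sigma$. Given the covariates, the expectation of $\sup_x|\mathbb P_n\zeta x|$ is at most $C(K\sigma/n)^{1/2}$. This follows from Hoeffding's inequality and [19], Corollary 2.2.8.

T4. Let $L_1,L_2$ be nonrandom linear maps from $\mathcal U$ to functions of $X$, with $\|L_iu\|_\infty\le C\kappa^{1/2}\|u\|_*$. Uniformly over $u_1,u_2\in\mathcal U(1)$,

$$(\mathbb P_n-P)L_1u_1=O_p(\tau_n),\qquad(\mathbb P_n-P)(L_1u_1)(L_2u_2)=O_p(\kappa/\sqrt n)=o_p(1).$$

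Indeed, $L_iu(X)$ is the inner product of $u$ with a random element of norm at most $C\kappa^{1/2}$. One computes the variance of the sample mean of these elements and of their tensor products.

T5. Suppose $\|x\|_\infty^2\le R\,Px^2$ on a function space of dimension $N$. Then $\frac12Px^2\le\mathbb P_nx^2\le\frac32Px^2$ on that space, except with probability at most $2Ne^{-n/(10R)}$ ([16], Theorem 1.1).

Bernstein's inequality also gives, for a partition of the range of $V$ or $W$ into at most $n/\log^2n$ equal cells,

$$\max_I|\mathbb P_n(I)/P(I)-1|=o_p(1).\tag{8.3}$$

Except in the lower bounds, we normalize $\hat h_n$ and $\check h_n$ by $Ph=0$. If $\|h-h_0\|_*=O_p(\delta_n)$, then T4 gives $\mathbb P_nh=O_p(n^{-1/2})=o_p(r_n)$. So returning to the empirical normalization changes no conclusion.

Let $\mathbb Q_n$ put mass $1/n$ at each retained observation. Then $|(\mathbb P_n-\mathbb Q_n)a|\le O_p(n^{-1})\|a\|_\infty$.

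LEMMA 2. *For bounded $g=g(z,w)$, the criterion $\mathbb Q_nl(g+H)$ has a finite nondecreasing maximizer $H_g$. For every nondecreasing $H$ and every function $\varphi$,*

$$\mathbb Q_n\psi(g+H_g)(H-H_g)\le0,\qquad\mathbb Q_n\psi(g+H_g)\varphi(H_g)=0.\tag{8.4}$$

*For each $M$, $\sup_{\|g\|_\infty\le M}\|H_g\|_\infty=O_p(1)$.*

PROOF. The first retained observation has $\Delta=1$ and the last has $\Delta=0$. Hence the criterion tends to $-\infty$ when the fitted values become unbounded, and a maximizer exists. The first relation in (8.4) is the first-order condition. The second holds because $H_g$ has finitely many values, so that $H_g+t\varphi(H_g)$ is nondecreasing for small $|t|$.

The last assertion is essentially Theorem 2 of [10]. Let $t$ be the least value of $H_g$, and suppose $t\le0$. Let $\varpi$ be the minimum over $j$ of the fraction of ones among the first $j$ retained observations. Taking $\varphi=1_{\{t\}}$ and using B3 gives

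$$\varpi\,\frac{f(M)}{F(M)}\le\frac{f(t+M)}{1-F(t+M)}.$$

The right side tends to $0$ as $t\to-\infty$, since $\log(1-F)$ is concave with a finite limit there. Given the covariates, the $\Delta_i$ are independent with success probabilities bounded away from $0$ and $1$. Comparison with i.i.d. Bernoulli variables and the strong law give $1/\varpi=O_p(1)$. This bounds $t$ from below. The largest value is treated symmetrically. $\square$

For fixed $M\ge\|H_0\|_\infty$, define

$$\Theta_n=\{g_0+u+H:\ u\in\mathcal U(M\delta_n),\ H\in\mathcal M_M,\ \|H-H_0\|\le M\delta_n\}.$$

This class is uniformly bounded, because $\kappa^{1/2}\delta_n\le n^{-1/6}$.

LEMMA 3. *The following hold uniformly over $\theta\in\Theta_n$, with $H$ the monotone component of $\theta$. They remain true with $\mathbb Q_n$ in place of $\mathbb P_n$ on the left.*

(a) $\mathbb P_n(\theta-\theta_0)^2=O_p(\delta_n^2)$.

(b) $\mathbb P_n\psi(\theta)a=\mathbb P_n\varepsilon a-\langle\theta-\theta_0,a\rangle+\mathrm{rem}$. *The remainder is $O_p(\delta_n^2)$ for a fixed bounded function $a$ of the covariates, and uniformly over $a=1_A(V)$ with $A$ an interval. It is $o_p(\tau_n)$ uniformly over $a\in\mathcal U(1)$.*

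(c) $(\mathbb P_n-P)\,\xi u(H-H_0)=o_p(\tau_n)$ *uniformly over $u\in\mathcal U(1)$, for each fixed bounded $\xi$.*

(d) $|(\mathbb P_n-P)D^2|\le o_p(1)(\|D\|^2+\tau_n^2)$ *uniformly over $D\in\mathcal M_M-\mathcal M_M$.*

PROOF. The conditional mean of $\psi(\theta)$ is

$$\{F(\theta_0)-F(\theta)\}\chi(\theta)=-\omega(\theta-\theta_0)+O((\theta-\theta_0)^2).$$

So the remainder in (b) is $(\mathbb P_n-P)\{\psi(\theta)-\varepsilon\}a+O(\|a\|_\infty\delta_n^2)$. For (a) and the first two cases of (b), T1 permits T2 with $B=K=C$ and $\sigma=C\delta_n$. The resulting bound is $C\delta_n^2$.

In the last case of (b) and in (c), the functions are bounded by $C\kappa^{1/2}$ and have norms at most $Cn^{-1/6}$. Use supremum norm nets for the components in $\mathcal U$ and brackets for $H$. By the first inequality in (8.1), the bracketing entropy is at most $C\kappa/\epsilon$ for $\epsilon\le1$. Now T2 with $\sigma=n^{-1/9}$ gives the bound $C\tau_nn^{-1/18}$. Also $\kappa^{1/2}\delta_n^2=o(\tau_n)$.

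For (d), take $m'=\lfloor n/\log^2n\rfloor$ equal cells, and let $D_1$ equal on each cell the value of $D$ at its left endpoint. The oscillations of $D$ over the cells sum to at most $4M$. By (8.3),

$$(\mathbb P_n+P)(D-D_1)^2\le C/m'=o(\tau_n^2),\qquad\mathbb P_nD_1^2=(1+o_p(1))PD_1^2 .$$

This proves (d). In each part, passing to $\mathbb Q_n$ adds an error of smaller order. $\square$

### 8.2. *Consistency and rates.*

PROOF OF LEMMA 1. For $u=b'z+k$ with $Pk=0$, put

$$\mathbb M_n(u,H)=\mathbb Q_nl(g_0+u+H)-\lambda_n^2J^2(h_0+k),\qquad\rho(u,H)=\|u\|_*+\|H-H_0\|.$$

By Lemma 2, we may assume that $H_0$ and all $H_{g_0+u}$ with $\|u\|_\infty\le1$ lie in $\mathcal M_M$.

Fix $L\ge1$, and consider $H\in\mathcal M_M$ and $\rho(u,H)\le L\delta_n$. Then $\|u\|_\infty\le1$ for large $n$. By B3 and (8.1), the expected log-likelihood ratio is at most $-c(\|u\|^2+\|H-H_0\|^2)$. Also $J^2(h_0+k)\ge J^2(k)/2-J^2(h_0)$. Applying T2 with $K=CL$ and $\sigma=CL\delta_n$, we obtain, with probability arbitrarily near one,

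$$\mathbb M_n(u,H)-\mathbb M_n(0,H_0)\le-c\rho^2(u,H)+CL\delta_n^2 ,$$

where $c$ and $C$ do not depend on $L$. For large $L$ the difference is negative when $\rho=L\delta_n$. By concavity, it is negative whenever $H\in\mathcal M_M$ and $\rho\ge L\delta_n$.

The profile $u\mapsto\mathbb M_n(u,H_{g_0+u})$ is concave and continuous. It is smaller on the sphere $\|u\|_*=L\delta_n$ than at $0$. It therefore attains its global maximum, and does so only inside the sphere. At a maximizer, $H_{g_0+u}\in\mathcal M_M$, so $\rho<L\delta_n$. This proves the assertions on the penalized MLE. The same argument with $u=0$ treats $H_n^*$.

For $h_n^*$, fix $b=0$ and $H=H_0$, use $\mathbb P_n$, and let $k$ range over $\|k\|_*\le Lr_n$ without centering. Now T2 with $K=C\kappa Lr_n$ and $\sigma=CLr_n$ bounds the criterion difference by $-c\|k\|_*^2+CLr_n^2$. Concavity finishes the proof as before. $\square$

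From now on $k^*=h_n^*-h_0$. We take $M$ so large that all fitted predictors considered under condition C belong to $\Theta_n$.

LEMMA 4. *We have $\|\Pi k^*\|+|Pk^*|=o_p(r_n)$. Uniformly over $u\in\mathcal U$,*

$$\mathbb P_n\varepsilon u-\langle k^*,u\rangle-2\lambda_n^2J(h_n^*,u)=o_p(r_n)\|u\|_*.\tag{8.5}$$

PROOF. For $u\in\mathcal S_\nu$, (8.5) is the score equation of $h_n^*$ combined with Lemma 3(b). For a fixed $u\in\mathcal S_\nu$, its first term is $O_p(n^{-1/2})$ and its third is $O_p(\bar\lambda_nr_n)$. Thus $\langle k^*,u\rangle=o_p(r_n)$.

Since $\|k^*\|=O_p(r_n)$ and $\mathcal S_\nu$ is dense in $L_2(W)$, it follows that $\langle k^*,a\rangle=o_p(r_n)$ for each fixed $a\in L_2(P)$. Taking for $a$ the coordinates of $Z$ extends (8.5) to $\mathcal U$. Taking $a=1/\omega$ bounds $Pk^*$. Finally, $\Pi$ is a norm limit of operators of finite rank, so $\|\Pi k^*\|=o_p(r_n)$. $\square$

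Two further facts are used for both scoring fits. First, Taylor's theorem and Lemma 3(a) give

$$Y=\theta_0+\zeta/f(\hat\theta)+\varrho,\qquad\mathbb P_n|\varrho|=O_p(\delta_n^2).\tag{8.6}$$

Second, let $\Gamma_\theta$ be the $\Omega(\theta)$-weighted least squares projection on any given subspace of $\mathbb R^n$. For $\theta_1,\theta_2\in\Theta_n$,

$$\|(\Gamma_{\theta_1}-\Gamma_{\theta_2})x\|_n\le C\|x-\Gamma_{\theta_2}x\|_\infty\|\theta_1-\theta_2\|_n.\tag{8.7}$$

Indeed, for $y=(\Gamma_{\theta_1}-\Gamma_{\theta_2})x$ the normal equations give

$$\mathbb P_n\Omega(\theta_1)y^2=\mathbb P_n\{\Omega(\theta_1)-\Omega(\theta_2)\}\,y\,(x-\Gamma_{\theta_2}x).$$

PROOF OF THEOREM 1. Let $\Pi_\theta$ denote $\Omega(\theta)$-weighted averaging within the $m$ cells of $V$. It does not increase the supremum norm. The bounds below are uniform over $\theta\in\Theta_n$ and $u\in\mathcal U(1)$.

*Step* 1. We show that

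$$\|\Pi_\theta u-\Pi u\|_n=o_p(1).\tag{8.8}$$

By (8.7), replacing $\theta$ by $\theta_0$ costs $O_p(\kappa^{1/2}\delta_n)$. Write

$$\Pi_{\theta_0}u-\Pi u=\Pi_{\theta_0}(u-\Pi u)-(\Pi u-\Pi_{\theta_0}\Pi u).$$

For a cell $I$, the variable $\omega(u-\Pi u)1_I(V)$ has mean zero. The variance calculation of T4 gives

$$E\sup_u\{\mathbb P_n\omega(u-\Pi u)1_I\}^2\le C\kappa/(nm).$$

By (8.3), the first term therefore has squared empirical norm $O_p(m\kappa/n)=o_p(1)$.

Let $K_v^m$ be the average of the kernel over the cell containing $v$. Since $\Pi_{\theta_0}$ is a least squares projection, the squared empirical norm of the second term is at most $C\mathbb P_n\|K_V-K_V^m\|^2_{L_2(Z,W)}$. The mean of this quantity tends to zero, because step functions are dense in $L_2$. This proves (8.8).

*Step* 2. Put $x_{\theta,u}=\chi(\theta)(u-\Pi_\theta u)-\chi(\theta_0)(u-\Pi u)$. By Step 1 and Lemma 3(a), $\|x_{\theta,u}\|_n=o_p(1)$. By (8.7),

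$$\|x_{\theta_1,u_1}-x_{\theta_2,u_2}\|_n\le C\|u_1-u_2\|_\infty+C\kappa^{1/2}\|\theta_1-\theta_2\|_n .$$

Since $\kappa^{1/2}M\delta_n\le1$ for large $n$, T1 bounds the entropy of these vectors by $C\kappa/\epsilon$ for $\epsilon\le1$. Hence $\mathbb P_n\zeta x_{\theta,u}=o_p(\tau_n)$ by T3. Moreover,

$$|\mathbb P_n\varepsilon\Pi u|\le C\|\mathbb P_n\varepsilon K_V\|_{L_2(Z,W)}=O_p(n^{-1/2}).$$

Writing $u^\perp=u-\Pi_{\hat\theta}u$, we conclude that

$$\mathbb P_n\chi(\hat\theta)\zeta u^\perp=\mathbb P_n\varepsilon u+o_p(\tau_n).\tag{8.9}$$

*Step* 3. Let $\check g$ be the fitted value of $\beta'z+h(w)$ in (3.2), and put $\check u=\check g-g_0-k^*$. After $a$ is profiled out, the normal equations are $\mathbb P_n\hat\omega(Y-\check g)u^\perp=2\lambda_n^2J(\check h_n,u)$.

Since $H_0$ has bounded variation, there is $H_{0,m}\in\mathcal A_m$ with $P|H_0-H_{0,m}|\le C/m$. This function is orthogonal to $u^\perp$ for the weights $\hat\omega$. By (8.6),

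$$\begin{aligned}\mathbb P_n\hat\omega\check u^\perp u^\perp+2\lambda_n^2J(\check u,u)={}&\mathbb P_n\chi(\hat\theta)\zeta u^\perp-\mathbb P_n\hat\omega(k^*-\Pi_{\hat\theta}k^*)u-2\lambda_n^2J(h_n^*,u)\\&+\mathbb P_n\hat\omega(H_0-H_{0,m}+\varrho)u^\perp .\end{aligned}$$

The last term is $O_p(\kappa^{1/2}(m^{-1}+\delta_n^2))=o_p(\tau_n)$. By (8.8), T4 and Lemma 4, $\|\Pi_{\hat\theta}k^*\|_n=o_p(r_n)$. Also

$$\mathbb P_n\hat\omega k^*u=\mathbb P_n\omega k^*u+O_p(\kappa^{1/2}\delta_nr_n)=\langle k^*,u\rangle+o_p(r_n).$$

Thus (8.9) and (8.5) show that the right side of the normal equation is $o_p(r_n)\|u\|_*$, uniformly over $\mathcal U$.

Take $u=\check u$. The $w$-component of $\check u$ has mean $-Pk^*=o_p(r_n)$. So (8.8), T4 and (8.1) bound the left side from below by $(c-o_p(1))\|\check u\|_*^2-o_p(r_n^2)$. Hence $\|\check u\|_*=o_p(r_n)$, which gives the first assertion. The second follows from Lemma 1. $\square$

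Theorem 2 rests on the following bound for the isotonic oracle in a weak norm.

LEMMA 5. *Under* S($s$)*, $\ \sup_{u\in\mathcal U,\,\|u\|\le1}|\langle H_n^*-H_0,u\rangle|=O_p(n^{-(1+s)/3})$.*

PROOF. For an interval $A$, put $\mu(A)=\int_A\mu(v)\,dv$ and

$$R(A)=\mathbb Q_n\psi(g_0+H_n^*)1_A(V),\qquad S(A)=\int_A(H_n^*-H_0)\mu\,dv.$$

By Lemma 3(b), $(R+S)(A)=\mathbb P_n\varepsilon1_A+O_p(\delta_n^2)$ uniformly in $A$. Call the level sets of $H_n^*$ blocks. By (8.4), $R$ vanishes on each block and is nonpositive on upper half-lines. So it is nonnegative on initial segments of a block and nonpositive on final segments.

Let $I'$ be a subinterval of a block. Let $A_1$ and $A_2$ be the smallest initial and final segments of that block containing $I'$. Since $H_n^*-H_0$ is nonincreasing on the block,

$$\frac{(R+S)(A_2)}{\mu(A_2)}\le\frac{S(A_2)}{\mu(A_2)}\le\frac{S(I')}{\mu(I')}\le\frac{S(A_1)}{\mu(A_1)}\le\frac{(R+S)(A_1)}{\mu(A_1)}.$$

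Any interval $I$ consists of at most two such pieces and a union of consecutive blocks. Therefore, uniformly in $I$,

$$|S(I)|\le C\,\Xi(I)+O_p(\delta_n^2),\qquad\Xi(I)=\sup_A\frac{|A\cap I|}{|A|}\,|\mathbb P_n\varepsilon1_A|.$$

Let $I^{(i)}$ be the $2^i|I|$-neighborhood of $I$. Grouping the intervals $A$ by length gives

$$\Xi(I)\le\sum_{i\ge0}2^{1-i}\sup_{A\subset I^{(i)}}|\mathbb P_n\varepsilon1_A|.$$

By Doob's inequality, applied given the covariates, the $i$th supremum has second moment at most $C2^i|I|/n$. Hence $E\,\Xi^2(I)\le C|I|/n$.

Let $\mathcal D_j$ be the dyadic partition into $2^j$ cells, and let $j_n$ be the largest $j$ with $2^j\le n^{1/3}$. Since $2^{j/2}\delta_n^2\le n^{-1/2}$ for $j\le j_n$,

$$\Big\{\sum_{I\in\mathcal D_j}S^2(I)\Big\}^{1/2}\le T_j+O_p(n^{-1/2}),\qquad ET_j\le Cn^{-1/2},\tag{8.10}$$

where $T_j\ge0$ and the $O_p$ term does not depend on $j$.

Now let $\|u\|\le1$ and $\phi=\Pi u$, so that $\langle H_n^*-H_0,u\rangle=\int\phi\,dS$. The formula for $K_v$ gives $|\phi|\le C$ and

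$$|\phi(v)-\phi(v')|\le C|H_0(v)-H_0(v')|+C\|p(v\mid\cdot)-p(v'\mid\cdot)\|_{L_2(Z,W)}.$$

By monotonicity, $\int_0^{1-t}\{H_0(v+t)-H_0(v)\}^2dv\le Ct$. Thus $\int_0^{1-t}\{\phi(v+t)-\phi(v)\}^2dv\le Ct^{2s}$. If $\phi_j$ is the average of $\phi$ over the cells of $\mathcal D_j$, then

$$\|\phi-\phi_j\|_2^2\le2^j\int_0^{2^{-j}}Ct^{2s}\,dt\le C2^{-2js}.$$

Write $\phi=\phi_0+\sum_{j=1}^{j_n}(\phi_j-\phi_{j-1})+(\phi-\phi_{j_n})$. The Cauchy–Schwarz inequality and (8.10) yield

$$\Big|\int\phi\,dS\Big|\le C\sum_{j=0}^{j_n}2^{j(1/2-s)}\{T_j+O_p(n^{-1/2})\}+C2^{-j_ns}\|H_n^*-H_0\|.$$

The right side does not involve $u$ and is $O_p(n^{-(1+s)/3})$. $\square$

PROOF OF THEOREM 2. Put $\theta^*=g_0+H_n^*$ and $\theta^\circ=\theta^*+k^*$. Write $\hat\theta-\theta^\circ=u+D$, where $u\in\mathcal U$ and $D=\hat H_n-H_n^*$. Let $x=\|u\|_*+\|D\|$.

Optimality of $\hat\theta$ gives $\mathbb Q_n\psi(\hat\theta)(u+D)\ge2\lambda_n^2J(\hat h_n,u)$. Since $\psi'\le-c$ on bounded sets, it follows that

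$$c\,\mathbb Q_n(u+D)^2+2\lambda_n^2J^2(u)\le\{\mathbb Q_n\psi(\theta^\circ)u-2\lambda_n^2J(h_n^*,u)\}+\mathbb Q_n\psi(\theta^\circ)D.\tag{8.11}$$

By T4, Lemma 3(c) and (d), (8.1) and $Pk^*=o_p(r_n)$, the left side is at least $cx^2-o_p(1)(x^2+r_n^2)$. By Lemma 3(b), (8.5) and Lemma 5, the term in braces is

$$-\langle H_n^*-H_0,u\rangle+o_p(r_n)\|u\|_*\le\{O_p(n^{-(1+s)/3})+o_p(r_n)\}\,x .$$

For the last term, (8.4) gives $\mathbb Q_n\psi(\theta^*)D\le0$. Write $\psi(\theta^\circ)-\psi(\theta^*)=(\xi+\xi_n)k^*$ with $\xi=\psi'(\theta_0)$. Since $\psi'$ is uniformly continuous on bounded sets, for each $\epsilon>0$,

$$|\xi_n|\le\epsilon+C_\epsilon(|k^*|+|H_n^*-H_0|).$$

Together with $\|k^*\|_n=O_p(r_n)$ and $\|k^*\|_\infty\delta_n=o_p(r_n)$, this gives $\|\xi_nk^*\|_n=o_p(r_n)$. The conditional mean of $\xi$ is $-\omega$, so Lemma 3(c) gives $\mathbb Q_n\xi k^*D=-\langle\Pi k^*,D\rangle+o_p(r_n^2)$. By Lemmas 3(d) and 4,

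$$\mathbb Q_n\psi(\theta^\circ)D\le o_p(r_n)(x+r_n).$$

Substituting these bounds in (8.11) gives $x=o_p(r_n)+O_p(n^{-(1+s)/3})$. $\square$

### 8.3. *The lower bound.*

One construction serves Theorems 3 and 5(ii). It uses random signs in the manner of Assouad's lemma. Let $F$ be logistic, so that $\psi(\theta)=\Delta-F(\theta)$.

Fix a continuously differentiable $G\not\equiv0$, supported in $[0,1]$, with $\int G=0$ and $|G|,|G'|\le1$. For an interval $I$, let $G_I$ be the copy of $G$ obtained by mapping $I$ affinely onto $[0,1]$. For perfect cubes $n_j$, $j\ge1$, put

$$a_j=2^{-j-2},\qquad N_j=16^jn_j^{1/3},\qquad\gamma_j=a_j^2N_j^{-1-s}.$$

Since $0<s<1/2$ and $\eta_n\to0$, we can let $n_j$ increase so fast that

$$N_j\le n_j^{1/2},\qquad N_{j+1}^{-s}\le n_j^{-1/2},\qquad N_{j-1}n_j^{-1/2}+\eta_{n_j}n_j^{-(1+s)/3}=o(\gamma_j).\tag{8.12}$$

Given signs $\sigma_{j,I}=\pm1$, let $B_j=\sum_I\sigma_{j,I}G_I$, where $I$ runs over $N_j$ equal cells. Define

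$$\pi(v)=\frac14+\frac v2+\sum_ja_jN_j^{-1}B_j(v),\qquad\phi(v)=\sum_ja_jN_j^{-s}B_j(v).$$

Both $\pi$ and $\pi'$ take values in $[1/4,3/4]$. Also $|\phi|\le1/4$ and $\int\phi=0$. The function $\phi$ is Hölder of order $s$, because $|B_j(v)-B_j(v')|\le2(N_j|v-v'|)^s$.

Let $V$ be uniform, $g_0=0$ and $H_0=F^{-1}(\pi)$. We use two designs, each with a variable $T$ and a reduced fit $\bar\theta=\bar h+\bar H$.

*Design* I. Here $d=0$ and $T=2W-1$. The pair $(V,W)$ has density $1+3\phi(v)(2w-1)$. The reduced fit is $\bar h=0$, $\bar H=H_n^*$.

*Design* II. Here $T=Z\in\{-1,1\}$ with $E[Z\mid V]=\phi(V)$, and $W$ is uniform and independent of $(V,Z)$. The reduced fit is the penalized MLE with $\beta$ fixed at $0$, for a given nonrandom $\lambda_n$ satisfying C.

Both designs satisfy A1–A3 and S($s$), and in both $|T|\le1$ and $E[T\mid V]=\phi(V)$. Put $\bar\pi=F(\bar\theta)$.

LEMMA 6. *For either design there are fixed signs and a subsequence of $(n_j)$ along which $\gamma_j^{-1}\mathbb Q_n(\Delta-\bar\pi)T\to\int G^2$ in probability.*

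PROOF. Draw the signs independently and uniformly, and let $n=n_j$. It suffices to prove convergence under the joint law of signs and data. The conditional expectation, given the signs, of the error truncated at $1$ then tends to zero in mean, and hence almost surely along a subsequence.

For each choice of signs, Lemmas 1 and 3(a) give

$$\|\bar\pi-\pi\|_n+\|\bar H-H_0\|_n=O_p(\delta_n).$$

By Fatou's lemma and dominated convergence, this also holds under the joint law.

Let $\mathcal X$ denote the data used by the reduced fit: the $(V_i,\Delta_i)$ in Design I and the $(V_i,\Delta_i,W_i)$ in Design II. Given $\mathcal X$ and the signs, the variables $T_i-\phi(V_i)$ are independent and centered. So $T$ may be replaced by $\phi(V)$ with error $O_p(n^{-1/2})$. By (8.12), the levels above $j$ in $\phi$ contribute $O(n^{-1/2})$.

The sum of the levels below $j$ equals $\varphi(H_0)$, where $\varphi$ vanishes outside a fixed bounded interval and has Lipschitz constant at most $CN_{j-1}$. By (8.4), its contribution is $\mathbb Q_n(\Delta-\bar\pi)D$ with $D=\varphi(H_0)-\varphi(\bar H)$. The supremum and the total variation of $D$ are at most $CN_{j-1}$. Summation by parts and Doob's inequality give $\mathbb P_n(\Delta-\pi)D=O_p(N_{j-1}n^{-1/2})$. The Cauchy–Schwarz inequality gives $\mathbb P_n(\pi-\bar\pi)D=O_p(N_{j-1}\delta_n^2)$. Both are $o_p(\gamma_j)$.

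Level $j$ remains. Put $\pi_j=\pi-a_jN_j^{-1}B_j$. Since $\mathbb P_n(\Delta-\pi)B_j=O_p(n^{-1/2})$, we have shown that

$$\mathbb Q_n(\Delta-\bar\pi)T=\gamma_j\mathbb P_nB_j^2+a_jN_j^{-s}\sum_I\sigma_{j,I}x_I+o_p(\gamma_j),\tag{8.13}$$

where $x_I=\mathbb P_n(\pi_j-\bar\pi)G_I$. Here $\mathbb P_nB_j^2\to\int G^2$ in probability. By (8.3),

$$\sum_Ix_I^2\le\|\pi_j-\bar\pi\|_n^2\max_I\mathbb P_n(I)=O_p(\delta_n^2/N_j).$$

Condition on $\mathcal X$ and on the signs at all other levels. The $x_I$ are then fixed. The likelihood of $\mathcal X$ factors over the cells, so the $\sigma_{j,I}$ are conditionally independent. Call their conditional means $\bar\sigma_I$.

Let $p_+$ and $p_-$ be the densities of $\mathcal X$ for the two values of one sign, with all other signs fixed. Given those other signs,

$$E\bar\sigma_I^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le CnN_j^{-3}.$$

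The last step uses subadditivity of the squared Hellinger distance. Changing the sign moves $\pi$ by at most $N_j^{-1}$ on a cell of length $N_j^{-1}$.

The conditional second moment of $\sum_I\sigma_{j,I}x_I$ is at most $(1+\sum_I\bar\sigma_I^2)\sum_Ix_I^2$. As $N_j^2\le n$, this is $O_p(n^{1/3}N_j^{-3})=O_p(16^{-j}N_j^{-2})$. So the second term in (8.13) is $O_p(2^{-j}\gamma_j)$, and the lemma follows. $\square$

PROOF OF THEOREM 3. Use Design I with the signs of Lemma 6. Let $\hat\theta$ be the fit for any $\lambda>0$, and put $y=F(\hat\theta)-F(\bar\theta)$. Applying (8.4) to both fits gives $\mathbb Q_ny(\hat H_n-\bar H)\le0$. Since $0<f\le1/4$,

$$4\mathbb Q_ny^2\le\mathbb Q_ny(\hat\theta-\bar\theta)\le\mathbb Q_ny\,\hat h_{n,\lambda}.\tag{8.14}$$

For $\nu\ge2$ the linear function $T$ is not penalized, so $\mathbb Q_n\psi(\hat\theta)T=0$. Consequently,

$$|\mathbb Q_n(\Delta-\bar\pi)T|=|\mathbb Q_nyT|\le(\mathbb Q_ny^2)^{1/2}\le\tfrac14\|\hat h_{n,\lambda}\|_n .$$

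The left side does not depend on $\lambda$. By Lemma 6 it exceeds $c\gamma_j$ with probability tending to one, and (8.12) gives the first bound.

For the second, apply (8.2) and (8.3) with $m'=\lfloor n/\log^2n\rfloor$ cells. With probability tending to one,

$$\|k\|_n\le C\{\|k\|_2+(m')^{-\nu}J(k)\}\qquad\text{for all }k\in\mathcal S_\nu .$$

Comparison with $h=H=0$ shows that $\lambda^2J^2(\hat h_{n,\lambda})\le\log2$. For $\lambda\ge n^{-\nu/2}$, the term involving $J$ is therefore $O(n^{-\nu/2}\log^{2\nu}n)=o(\gamma_j)$. $\square$

### 8.4. *Weak convergence.*

PROOF OF THEOREM 4. Let $\mathcal L=\{k(W)+a(V):k,a\in\mathcal A_m\}$, and let $\mathcal L^+$ be the span of $\mathcal L$ and the coordinates of $Z$. By (8.1), $\|x\|_\infty^2\le Cm\|x\|^2$ on $\mathcal L^+$. By T5, we may assume that $\|\cdot\|_n$ and $\|\cdot\|$ are equivalent on $\mathcal L^+$, with fixed constants.

Let $\Gamma_\theta$ be the $\Omega(\theta)$-weighted empirical projection on $\mathcal L$, and put $Z_\theta=Z-\Gamma_\theta Z$. Then $\check Z=Z_{\hat\theta}$.

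*Step* 1. We show that

$$\sup_{\theta\in\Theta_n}\|Z_\theta\|_\infty\le C\log n.\tag{8.15}$$

Fix $\theta$. Let $\|\cdot\|_\theta$ be the weighted empirical norm, and let $A_V$ and $A_W$ be the weighted cell averaging operators. Call $k(W)$, with $k\in\mathcal A_m$, centered if its weighted empirical mean is zero. For centered $k$, norm equivalence and (8.1) give

$$\|k-A_Vk\|_\theta\ge c\|k-Pk\|_\theta\ge c\|k\|_\theta .$$

By Pythagoras' theorem, $\|A_WA_Vk\|_\theta\le(1-c_1)\|k\|_\theta$ for some fixed $c_1>0$. The function $A_WA_Vk$ is again centered.

Write $\Gamma_\theta x=k+a$ with $k$ centered. The normal equations are $a=A_V(x-k)$ and $k=A_W(x-a)$. Hence

$$k=\sum_{i\ge0}(A_WA_V)^iA_W(x-A_Vx).$$

The $i$th term has supremum norm at most $2\|x\|_\infty$, because averaging does not increase that norm. Its supremum norm is also at most $Cm^{1/2}(1-c_1)^i\|x\|_\infty$. Summing the smaller of the two bounds gives $\|k\|_\infty\le C\|x\|_\infty\log n$. The same bound then holds for $a$, which proves (8.15).

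*Step* 2. The functions $h_0$ and $H_0$ have bounded variation. So there is $x_m\in\mathcal L$ with $P|h_0+H_0-x_m|\le C/m$. By (8.6) and the orthogonality of $\check Z$ to $\mathcal L$,

$$\check I_n(\check\beta_n-\beta_0)=\mathbb P_n\zeta\chi(\hat\theta)Z_{\hat\theta}+\mathbb P_n\hat\omega Z_{\hat\theta}(h_0+H_0-x_m+\varrho).$$

By (8.15), the last term is $O_p((m^{-1}+\delta_n^2)\log n)=o_p(n^{-1/2})$.

By (8.7) and (8.15), the map $\theta\mapsto\chi(\theta)Z_\theta$ is Lipschitz for $\|\cdot\|_n$ with constant $C\log n$. This map is determined by the covariates. Apply T3 to the coordinates of

$$\{\chi(\theta)Z_\theta-\chi(\theta_0)Z_{\theta_0}\}/\log n,\qquad\theta\in\Theta_n,$$

with $K=C$ and $\sigma=C\delta_n$. It shows that $\hat\theta$ may be replaced by $\theta_0$ in the first term, with error $O_p(\delta_n^2\log n)$.

Put $I_n=\mathbb P_n\omega Z_{\theta_0}Z_{\theta_0}'$. Its eigenvalues lie in $[c,C]$, by norm equivalence and (8.1). The same Lipschitz bounds give $\check I_n-I_n=O_p(\delta_n\log^2n)$. Thus

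$$\sqrt n\,\check I_n(\check\beta_n-\beta_0)=\sqrt n\,\mathbb P_n\varepsilon Z_{\theta_0}+o_p(1),\qquad\check I_n=I_n+o_p(1).\tag{8.16}$$

*Step* 3. We have

$$Z_{\theta_0}-\tilde Z=\{(\tilde h+\tilde q)-\Gamma_{\theta_0}(\tilde h+\tilde q)\}-\Gamma_{\theta_0}\tilde Z .$$

The term in braces has empirical norm $o_p(1)$, since step functions are dense in $L_2$. For the other term, norm equivalence gives

$$\|\Gamma_{\theta_0}\tilde Z\|_n\le C\sup_{x\in\mathcal L,\ \|x\|\le1}|\mathbb P_n\omega\tilde Zx|.$$

Each $\omega\tilde Zx$ has mean zero. Expanding $x$ in an orthonormal basis shows that the supremum has second moment at most $Cm/n$.

Hence $\|Z_{\theta_0}-\tilde Z\|_n=o_p(1)$, and $I_n\to I_0$ in probability. Computing the variance given the covariates yields $\sqrt n\,\mathbb P_n\varepsilon(Z_{\theta_0}-\tilde Z)=o_p(1)$. Since $E[\varepsilon^2\mid V,Z,W]=\omega$, the theorem follows from (8.16) and the central limit theorem. $\square$

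PROOF OF THEOREM 5. For (i) we treat the penalty as in [11] and the order constraint as in [8]. The score equations give $\mathbb Q_n\psi(\hat\theta)Z=0$ and

$$\mathbb Q_n\psi(\hat\theta)\tilde h=2\lambda_n^2J(\hat h_n,\tilde h)=O_p(\bar\lambda_n\delta_n)=o_p(n^{-1/2}).$$

Put $D=\varphi(H_0)-\varphi(\hat H_n)$. Then $\|D\|+\|D\|_n=O_p(\delta_n^\alpha)$. By (8.4) and the Cauchy–Schwarz inequality,

$$\mathbb Q_n\psi(\hat\theta)\tilde q=\mathbb Q_n\psi(\hat\theta)D=\mathbb P_n\varepsilon D+O_p(\delta_n^{1+\alpha}).$$

The class $\{\varepsilon\varphi(H):H\in\mathcal M_M\}$ has bracketing entropy at most $C\epsilon^{-1/\alpha}$, so it is Donsker when $\alpha>1/2$. Both terms on the right are therefore $o_p(n^{-1/2})$.

It follows that $\mathbb Q_n\psi(\hat\theta)\tilde Z=o_p(n^{-1/2})$. The function $\tilde Z$ is bounded, so Lemma 3(b) equates this quantity with $\mathbb P_n\varepsilon\tilde Z-I_0(\hat\beta_n-\beta_0)+O_p(\delta_n^2)$. This proves (i).

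For (ii), use Design II with $s=\alpha$ and any $\eta_n\downarrow0$. There $\tilde h=0$ and $\tilde q=\phi$, so the stated condition holds. Define $y$ as in (8.14). The score equations of the two fits give

$$\mathbb Q_ny(\hat h_n-\bar h)=-2\lambda_n^2J^2(\hat h_n-\bar h)\le0 .$$

The argument for (8.14) now yields $4\mathbb Q_ny^2\le\hat\beta_n\mathbb Q_nyZ$. Since $\mathbb Q_nyZ=\mathbb Q_n(\Delta-\bar\pi)T$ and $(\mathbb Q_nyZ)^2\le\mathbb Q_ny^2$, we get $|\hat\beta_n|\ge4|\mathbb Q_n(\Delta-\bar\pi)T|$. Lemma 6 completes the proof, because $\sqrt{n_j}\,\gamma_j\to\infty$. $\square$

PROOF OF THEOREM 6. Let the model vary with $n$ in $\mathcal P$. The derivation of (8.16) used only (8.1), (8.2), Lemmas 2 and 3(a), the part of Lemma 1 concerning $\hat\theta$, and T1–T3 and T5. The bounds in these results depend on the model only through the constants defining $\mathcal P$. So (8.16) holds along the sequence.

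Given the covariates, $\sqrt n\,\mathbb P_n\varepsilon Z_{\theta_0}$ is a sum of independent centered vectors with total covariance $I_n$. With probability tending to one, each vector is bounded by $Cn^{-1/2}\log n$ and the eigenvalues of $I_n$ lie in $[c,C]$. Lindeberg's theorem gives

$$\sqrt n\,\check I_n^{1/2}(\check\beta_n-\beta_0)\xrightarrow{d}N(0,\mathrm{Id}).$$

Since the sequence of models was arbitrary, the convergence is uniform. $\square$

## REFERENCES

[1] Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

[2] Cheng, G. and Wang, X. (2011). Semiparametric additive transformation model under current status data. *Electron. J. Statist.* **5** 1735–1764.

[3] Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Statist.* **14** 801–834.

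[4] Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50** 30–40.

[5] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel.

[6] Hastie, T. J. and Tibshirani, R. J. (1990). *Generalized Additive Models.* Chapman and Hall, London.

[7] Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

[8] Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24** 540–568.

[9] Liu, Y., Lu, M. and McMahan, C. S. (2021). A penalized likelihood approach for efficiently estimating a partially linear additive transformation model with current status data. *Electron. J. Statist.* **15** 2247–2287.

[10] Ma, S. and Kosorok, M. R. (2005). Penalized log-likelihood estimation for partly linear transformation models with current status data. *Ann. Statist.* **33** 2256–2290.

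[11] Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Ann. Statist.* **25** 1014–1035.

[12] Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes Monogr. Ser.* **55** 179–195.

[13] Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 174–176. Cambridge Univ. Press.

[14] Söhl, J. (2015). Uniform central limit theorems for the Grenander estimator. *Electron. J. Statist.* **9** 1404–1423.

[15] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[16] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[17] van de Geer, S. and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.

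[18] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[19] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
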